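# Fattening and mixing of phases in multiphase free boundary problems with measurable coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study bounded weak solutions of the multiphase Stefan problem $\partial_t\beta(v)-\mathcal Lv\ni f$ in any dimension. The operator $\mathcal L$ is uniformly elliptic and in divergence form, with bounded measurable coefficients depending on space and time. Let $v^j$ be a transition temperature with positive latent heat, and suppose that $S_j=f+\mathcal Lv^j$ is bounded. We prove that an initially null level set $\{v=v^j\}$ stays null, for all bounded initial and boundary data, if and only if $S_j=0$. In that case it is null at every moment, and almost every point changes phase finitely many times. Without latent heat the corresponding unique continuation property is known to fail. For general $S_j$ we find the law obeyed by the latent heat at almost every point. If $S_j=0$ and the initial interface is null and has finite perimeter, we also prove an interior logarithmic bound on the mixing of the phases.

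## 1. Introduction

### 1.1. Free Boundary Problem

Fix temperatures $v^1<\dots<v^m$ and latent heats $\nu_1,\dots,\nu_m>0$. Let $\Omega\subset\mathbb R^d$ be a bounded Lipschitz domain with outer normal $\mathbf n$, and put $D=\Omega\times(0,T)$, $\Sigma=\partial\Omega\times(0,T)$. We study the problem
$$
\partial_t\beta(v)-\mathcal Lv\ni f\ \text{ in }D,\qquad v(\cdot,0)=\Phi,\qquad (A\nabla v+bv)\cdot\mathbf n=g\ \text{ on }\Sigma, \tag{1.1}
$$
where
$$
\mathcal Lv=\operatorname{div}(A\nabla v+bv)-cv,\qquad \beta(r)=\beta_c(r)+\sum_{j=1}^m\nu_jH(r-v^j).
$$
Here $H$ is the Heaviside graph and $\beta_c$ is Lipschitz, with $0<\bar b\le\beta_c'\le\bar B$. The coefficients $A,b,c$ depend on $(x,t)$. They and the data $f,g,\Phi$ are bounded and measurable. The matrix $A$ satisfies $A\xi\cdot\xi\ge a_0|\xi|^2$ with $a_0>0$, and need not be symmetric.

For $d=1$ and more regular $A,b$, Abdulla and Cosgrove [2], extending [1], minimize $\mathscr J(g)=\|v(\cdot,T)-\omega\|_{L_2}^2$ over the flux at one endpoint, and approximate this problem by finite differences. Their weak solutions must satisfy the integral identity for *every* selection of the graph $\beta(v)$. This forces the sets $\{v=v^j\}$ to have measure zero [2, Corollary 1].

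Such a solution does not always exist. Take $\mathcal L=\Delta$, $f=1$, $g=0$, and a constant $\Phi$ slightly below $v^1$. The enthalpy is then $\beta(\Phi)+t$, so $v=v^1$ during a whole time interval. The sequel [3] asks for one selection only. The definition in [2] nevertheless raises a natural question.

*For which $\mathcal L$ and $f$ do the level sets $\{v=v^j\}$ stay null whatever flux is applied, and does the answer depend on the regularity of the coefficients?*

We show that the answer is decided by the effective source
$$
S_j=f+\mathcal Lv^j=f+v^j(\operatorname{div}b-c), \tag{1.2}
$$
provided that it is bounded. The level set stays null for all data exactly when $S_j=0$, and no regularity of $A$ is needed.

The last point is an effect of latent heat. For $\beta(v)=v$ and $d=2$, Miller [19] constructed a uniformly parabolic equation in divergence form, with Hölder coefficients, that has a nontrivial solution vanishing identically after a finite time. Theorem 2.2 shows that an arbitrarily small jump of $\beta$ at zero excludes this behaviour.

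Earlier work concerns the *mushy region*, where the enthalpy lies strictly inside a jump of $\beta$. Its formation under volume heating is studied in [8, 9, 18]. For the Laplacian, Rogers and Berger [21] and Götz and Zaltzman [16] proved that it does not grow when no source acts at the melting temperature, and Andreucci [6] studied its behaviour under a source. See [20] for recent work on solutions with mushy regions.

Theorem 2.1 describes the mushy region for measurable, time-dependent coefficients. The level set can be larger than the mushy region, since it also contains pure phase resting at the transition temperature. Theorem 2.2 controls this part too. Theorem 2.4 limits how finely a rough conductivity can mix the phases. It is reminiscent of the logarithmic mixing bounds for incompressible flows [10, 12], although the proof is different. We know of no earlier versions of these results for measurable coefficients.

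The proofs follow the history of a fixed point $x$. Each complete change of phase at $x$ costs the heat $\nu_j$, and this prevents the sign of $v-v^j$ from oscillating in time. We combine this observation with three known tools: decay at density points of a zero set, as in de Figueiredo and Gossez [13]; local energy iterations of the kind used for finite propagation [7]; and De Giorgi's lemma for singular equations [11, 14].

### 1.2. Notation

The spaces $W_q^{1,0}(D)$ and $W_q^{1,1}(D)$ are those of [17]. The first requires $\phi,\nabla\phi\in L_q(D)$, and the second also $\phi_t\in L_q(D)$. We write $r^\pm=\max(\pm r,0)$, denote Lebesgue measure by $|\cdot|$, and set
$$
[\phi]^2=\operatorname*{ess\,sup}_t\int\phi^2\,dx+\iint|\nabla\phi|^2\,dx\,dt .
$$
The inverse $\alpha=\beta^{-1}$ is a nondecreasing function with Lipschitz constant $1/\bar b$.

### 1.3. Weak Solutions

Fix a measurable initial enthalpy $e_0\in\beta(\Phi)$.

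**Definition 1.1.** A pair $(v,e)$ with $v\in W_2^{1,0}(D)\cap L_\infty(D)$ and measurable $e\in\beta(v)$ is a *weak solution* of (1.1) if
$$
\int_D\big[-e\psi_t+(A\nabla v+bv)\cdot\nabla\psi+(cv-f)\psi\big]=\int_\Omega e_0\psi(\cdot,0)+\int_\Sigma g\psi \tag{1.3}
$$
for all $\psi\in W_2^{1,1}(D)$ with $\psi(\cdot,T)=0$. For a *local weak solution* we require only that $\nabla v\in L_2(\Omega'\times(0,T))$ for $\Omega'\Subset\Omega$, and that (1.3) hold for $\psi$ vanishing near $\Sigma$.

Weak solutions exist by the standard construction (cf. [4, 17]). One mollifies $\beta$, obtains uniform energy bounds and, by truncation above $\max|v^j|+1$, uniform $L_\infty$ bounds, and passes to the limit by monotonicity. We use neither uniqueness nor continuity of solutions.

By (1.3), $t\mapsto e(\cdot,t)$ has a representative that is weakly continuous in $L_2(\Omega)$ on $[0,T]$, with $e(\cdot,0)=e_0$. For every $t$ we put $v(\cdot,t)=\alpha(e(\cdot,t))$.

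### 1.4. Latent Heat and the Free Boundary

The latent heat stored in the $j$-th transition, and the corresponding mushy region, are
$$
\chi_j=\min\{(e-\beta(v^j-))^+,\nu_j\},\qquad \mathcal M_j=\{(x,t)\in D:0<\chi_j<\nu_j\}.
$$
Let $D_j^\pm$ be the open set of points of $D$ having a neighbourhood in which $\pm(v-v^j)$ has positive essential infimum. Put $\Gamma_j=D\setminus(D_j^+\cup D_j^-)$. For continuous $v$ this is the level set $\{v=v^j\}$. Finally, define the waiting time
$$
t_*(x)=\sup\{t\in[0,T]:\ v(x,\cdot)=v^j\text{ a.e. in }(0,t)\}.
$$

## 2. Main Results

Fix $j$. In addition to the hypotheses of Section 1.1, we assume throughout that
$$
S_j\in L_\infty(D). \tag{2.1}
$$
This holds if $v^j=0$, or if $b\in W^{1,0}_\infty(D)$ as in [2]. Under (2.1) the field $v^jb$ has a bounded normal trace, and we write $\gamma=g-v^jb\cdot\mathbf n$.

**Theorem 2.1.** *Let $(v,e)$ be a local weak solution. For a.e. $x$, the function $\chi_j(x,\cdot)$ has a right-continuous representative of bounded variation on $[0,T)$. Its initial value is the one determined by $e_0(x)$, and its derivative is*
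$$
S_j(x,t)\,1_{\{0<\chi_j<\nu_j\}}\,dt+\sum_i\big(\chi_j(x,t_i)-\chi_j(x,t_i-)\big)\delta_{t_i}. \tag{2.2}
$$
*The sum runs over the jump times, and every jump ends in a pure phase: $\chi_j(x,t_i)\in\{0,\nu_j\}$. Moreover, $S_j=0$ a.e. on $\{v=v^j\}\setminus\mathcal M_j$.*

Thus a point can enter the mushy region only continuously, through the source acting at that point.

**Theorem 2.2.** *Let $S_j=0$ and let $(v,e)$ be a local weak solution.*

*(a) We have $t_*=0$ a.e. on $\{\Phi\ne v^j\}$. For every $t\in(0,T]$,*
$$
\{x:v(x,t)=v^j\}=\{x:t_*(x)\ge t\}
$$
*up to a null set, and $e(\cdot,t)=e_0$ a.e. on this set.*

*(b) For a.e. $x$, the segment $\{x\}\times(t_*(x),T)$ meets $\Gamma_j$ in a finite number $N(x)$ of points. At each of them it passes from one of the sets $D_j^\pm$ to the other. The function $N$ is locally integrable in $\Omega$. If $(v,e)$ is a weak solution and $c\ge0$, then*
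$$
\nu_j\int_\Omega N\,dx\le\int_\Omega\operatorname{dist}(e_0,\beta(v^j))\,dx+\int_\Sigma|\gamma|. \tag{2.3}
$$

*In particular, if $\Phi\neq v^j$ a.e., then $|\Gamma_j|=0$, and $v(\cdot,t)\ne v^j$ a.e. for every $t\in[0,T]$.*

**Theorem 2.3.** *For given $\beta$, $\mathcal L$ and $f$, the following are equivalent.*

1. *$S_j=0$ a.e. in $D$.*
2. *For all bounded $g,\Phi$ with $\Phi\ne v^j$ a.e., every weak solution satisfies $|\{v=v^j\}|=0$.*
3. *For all such data, every weak solution satisfies $|\mathcal M_j|=0$.*

*More precisely, if $S_j$ does not vanish a.e., there is $\varepsilon_0>0$ with the following property. Of any two weak solutions whose data satisfy*
$$
0<\pm(\Phi_\pm-v^j)\le\varepsilon_0,\qquad 0\le\pm\gamma_\pm\le\varepsilon_0, \tag{2.4}
$$
*one for each sign, at least one has $|\mathcal M_j|>0$.*

When $m\ge2$, all the $S_j$ vanish exactly when $f=0$ and $c=\operatorname{div}b$.

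**Theorem 2.4.** *Let $S_j=0$, let $\Phi\ne v^j$ a.e., and let $\{\Phi>v^j\}$ have finite perimeter in $\Omega$. For a local weak solution put $p=1_{\{v>v^j\}}$. Then for $0<\kappa<1/d$, $\Omega'\Subset\Omega$ and $0<|y|<\frac12\min\{1,\operatorname{dist}(\Omega',\partial\Omega)\}$,*
$$
\sup_{0\le t\le T}\int_{\Omega'}|p(x+y,t)-p(x,t)|\,dx\le C\Big(\log\frac1{|y|}\Big)^{-\kappa}. \tag{2.5}
$$
*The constant depends only on $\kappa,d,\Omega',\Omega,T,\beta,a_0$, the initial perimeter, and the $L_\infty$ norms of $A,b,c,v$.*

We do not know whether this modulus is optimal. For the control problem of [2] we obtain the following.

**Corollary 2.5.** *Let $d=1$. Suppose that $f+v^j(b_x-c)=0$ and $\Phi\ne v^j$ a.e. for every $j$, and let $(v,e)$ be a weak solution.*

*(a) Identity (1.3) holds for every selection of $\beta(v)$ and $\beta(\Phi)$, as [2] requires.*

*(b) Let $\tilde v_n$ be uniformly bounded and converge to $v$ in measure, as the interpolated discrete states do under the hypotheses of [2, Theorems 4.1 and 4.3]. Let $b_n$ be the mollification of $\beta$ at scale $1/n$. Then $b_n(\tilde v_n)\to e$ and $1_{\{\tilde v_n>v^j\}}\to1_{\{v>v^j\}}$ strongly in $L_q(D)$ for $1\le q<\infty$.*

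*(c) If $\omega=v^j$ on a set of positive measure, then $\mathscr J(g)>0$ for every bounded flux $g$.*

## 3. Preliminary Results

We drop the index $j$, put $w=v-v^j$, and subtract $\beta(v^j-)$ from $e$. We translate $\beta$ and $\alpha$ accordingly, so that $\beta(0)=[0,\nu]$ and $w=\alpha(e)$. The equation becomes
$$
e_t=\operatorname{div}F-cw+S,\qquad F=A\nabla w+bw,
$$
with boundary flux $\gamma$. For some $\lambda>0$,
$$
F\cdot\nabla w\ge\lambda(|\nabla w|^2+|F|^2)-Cw^2,\qquad |F|\le C(|\nabla w|+|w|). \tag{3.1}
$$
In particular, $F=0$ a.e. on $\{w=0\}$. Write
$$
e=u^+-u^-+\chi,\qquad u^+=(e-\nu)^+,\qquad u^-=e^-,
$$
and likewise for $e_0$. The other jumps of $\beta$ lie at a positive distance from $0$, so $\bar bw^\pm\le u^\pm\le Cw^\pm$.

The substitution $(w,e,S)\mapsto(-w,\nu-e,-S)$ gives a problem of the same form. Hence every statement below has a counterpart for the opposite sign. Constants may depend on $d,T,\beta,a_0$ and the $L_\infty$ norms of $A,b,c,S,w$.

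We use the following standard facts.

**(F1)** If $U$ is a cube of side $r$, and $G\subset U$ satisfies $|G|\ge\vartheta|U|$, then Poincaré's inequality gives
$$
\int_U\phi^2\le\frac C\vartheta\Big(\int_G\phi^2+r^2\int_U|\nabla\phi|^2\Big). \tag{3.2}
$$
If $|Z|<\infty$, tiling $\mathbb R^d$ by cubes of volume $2|Z|$ therefore yields
$$
\int_{\mathbb R^d}\phi^2\le C\int_{\mathbb R^d\setminus Z}\phi^2+C|Z|^{2/d}\int_{\mathbb R^d}|\nabla\phi|^2. \tag{3.3}
$$

**(F2)** If $\phi$ vanishes on the lateral boundary of a cylinder, then [17, Ch. II, §3]
$$
\|\phi\|_{L_{2(d+2)/d}}\le C_d[\phi],\qquad\text{and hence}\qquad \iint\phi^2\le C|\{\phi\ne0\}|^{2/(d+2)}[\phi]^2. \tag{3.4}
$$

**(F3)** If $0\le X_{n+1}\le CB^nX_n^{1+a}$ with $a>0$, and $X_0$ is small in terms of $C,B,a$, then $X_n\to0$ [17, Ch. II, Lemma 5.6].

**(F4)** Let $\chi$ be bounded, with $\partial_t\chi$ a finite measure on a cylinder. Then $\chi^x=\chi(x,\cdot)$ has bounded variation for a.e. $x$, and $\partial_t\chi=dx\otimes D\chi^x$. The same disintegration holds for the positive, negative and absolutely continuous parts. The non-atomic part of $D\chi^x$ vanishes on every level set of $\chi^x$. See [5, Proposition 3.92 and §3.11].

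The first lemma is the usual chain rule (cf. [4]).

**Lemma 3.1.** *Let $\theta$ be Lipschitz and let $\Theta$ be a primitive of $\theta\circ\alpha$. For Lipschitz $\varphi$ with compact support in $\Omega\times[0,T)$,*
$$
\int_D\big[-\Theta(e)\varphi_t+F\cdot\nabla(\theta(w)\varphi)+(cw-S)\theta(w)\varphi\big]=\int_\Omega\Theta(e_0)\varphi(\cdot,0).
$$
*For weak solutions, $\varphi$ need not vanish near $\Sigma$ if $\int_\Sigma\gamma\theta(w)\varphi$ is added on the right.*

*Proof.* By linearity we may assume that $\theta$ is nondecreasing and $\varphi\ge0$. Then $\Theta$ is convex. Put $e=e_0$ for $t<0$ and test with the forward Steklov average of $\theta(w)\varphi$. Since
$$
(e(t)-e(t-\tau))\,\theta(w(t))\ge\Theta(e(t))-\Theta(e(t-\tau)),
$$
letting $\tau\to0$ gives the assertion with "$\le$".

The backward average gives "$\ge$" when $\varphi$ vanishes near $t=0$. A cutoff in time removes this restriction, because $e(\cdot,t)\rightharpoonup e_0$ and convex integrals are weakly lower semicontinuous. $\square$

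Taking $\theta(w)=w$, we obtain for $B_{2\rho}\Subset\Omega$, $\rho\le1$ and $0\le s<t\le T$
$$
\int_s^t\!\!\int_{B_\rho}(|\nabla w|^2+|F|^2)\le C\rho^d\Big(1+\frac{t-s}{\rho^2}\Big). \tag{3.5}
$$

The next lemma introduces the heat delivered to the free boundary from either side.

**Lemma 3.2.** *The formulas*
$$
\int\varphi\,d\mu^\pm=\int_D\Big[u^\pm\varphi_t\mp1_{\{\pm w>0\}}\big(F\cdot\nabla\varphi+(cw-S)\varphi\big)\Big]+\int_\Omega u_0^\pm\varphi(\cdot,0) \tag{3.6}
$$
*define nonnegative measures on $\Omega\times[0,T)$. They do not charge $\{t=0\}$, and their mass on $\Omega'\times(0,T)$ is at most $C(\Omega',\Omega)$ for $\Omega'\Subset\Omega$. With $\chi=\chi_0$ for $t<0$,*
$$
\partial_t\chi=\mu^+-\mu^-+S1_{\{w=0\}}. \tag{3.7}
$$
*For a weak solution and a.e. $t$,*
$$
\int_\Omega u^\pm(t)+\mu^\pm(\Omega\times(0,t))\le\int_\Omega u_0^\pm\pm\int_0^t\!\!\int_\Omega1_{\{\pm w>0\}}(S-cw)\pm\int_0^t\!\!\int_{\partial\Omega}1_{\{\pm w>0\}}\gamma . \tag{3.8}
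$$

*Proof.* Apply Lemma 3.1 with $\theta(w)=\min(w^+/\varepsilon,1)$ and $\Theta(0)=0$. Then $\Theta(e)\to u^+$ boundedly as $\varepsilon\to0$. So the right side of (3.6), with the upper sign, equals
$$
\lim_{\varepsilon\to0}\int_D\frac1\varepsilon1_{\{0<w<\varepsilon\}}(F\cdot\nabla w)\,\varphi .
$$
By (3.1), the factor multiplying $\varphi$ is at least $-C\varepsilon$. Hence $\mu^+\ge0$. The mass bound follows from (3.5) by taking $\varphi=\eta(x)\zeta(t)$ with $\zeta$ nonincreasing.

Concentrating $\zeta$ at $t=0$ gives, for $\eta\ge0$,
$$
\int_{\{t=0\}}\eta\,d\mu^+=\int\eta u_0^+-\lim_{\tau\to0}\frac1\tau\int_0^\tau\!\!\int\eta u^+\le0
$$
by weak lower semicontinuity. The measure $\mu^-$ is treated symmetrically.

Subtract the two formulas (3.6) and use the equation. Since $F=0$ a.e. on $\{w=0\}$, we get (3.7).

For a weak solution we may also take $\varphi=\zeta(t)\ge0$. The limit displayed above is then at least $\int\eta\zeta\,d\mu^+$ for every cutoff $0\le\eta\le1$. Letting $\eta\uparrow1$ and $\zeta\uparrow1_{[0,t)}$ gives (3.8). $\square$

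Given $x_0\in\Omega$ and $0<s\le t\le T$, put
$$
Q_r=B_r(x_0)\times(s-r^2,t),\qquad E(r)=\int_{Q_r}(w^-)^2,\qquad V(r)=|Q_r\cap\{w<0\}|.
$$
We always assume $r\le1$, $r^2\le s$ and $B_r(x_0)\Subset\Omega$. For $s=t$ this is the usual backward parabolic cylinder, which we denote by $Q_r(x_0,t)$. For $s<t$ its height does not tend to zero with $r$.

**Lemma 3.3.** *Let $R/2\le\rho<R$, $\delta=R-\rho$, and $G=\delta^{-2}E(R)+\delta^2\|S\|_\infty^2V(R)$. There is a cutoff $\eta$, equal to $1$ on $Q_{(R+\rho)/2}$ and to $0$ on the side and bottom of $Q_R$, such that*
$$
[\eta w^-]^2\le CG. \tag{3.9}
$$
*Moreover,*
$$
\mu^-(Q_\rho)\le C\delta^{-1}\big(V(R)\,G\big)^{1/2}. \tag{3.10}
$$

*Proof.* Choose $\eta$ with $|\nabla\eta|^2+|\eta_t|\le C\delta^{-2}$. For $\theta(w)=-w^-$ and $\Theta(0)=0$ we have
$$
\tfrac{\bar b}2(w^-)^2\le\Theta(e)\le C(w^-)^2 .
$$
Use Lemma 3.1 with $\varphi=\eta^2$, cut off at an arbitrary upper time. Then (3.1) and the inequality $|S|w^-\le\delta^{-2}(w^-)^2+\delta^2S^21_{\{w<0\}}$ give (3.9).

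In (3.6), take a cutoff between $Q_\rho$ and $Q_{(R+\rho)/2}$, multiplied by a nonincreasing function of time that drops to zero just before $t$. The derivative of this last factor contributes a nonpositive term. Thus
$$
\mu^-(Q_\rho)\le C\int_{Q_{(R+\rho)/2}}\big(\delta^{-2}w^-+\delta^{-1}|\nabla w^-|+|S|1_{\{w<0\}}\big).
$$
The Cauchy–Schwarz inequality and (3.9) give (3.10). $\square$

For an interval $I\subset(0,T)$, let
$$
K_I^\pm=\{x\in\Omega:\ \pm w(x,\cdot)\ge0\text{ a.e. in }I\}.
$$

**Lemma 3.4.** *(a) Let $I=(s_0,t)$ and $s\in I$, and let $x_0\in\Omega$ be a density point of $K_I^+$. Then, as $r\to0$,*
$$
E(r)=o(r^{d+4}),\qquad \mu^-(Q_r)=o(r^d).
$$
*(b) The absolutely continuous part of $\mu^-$ vanishes on $\{w\ge0\}$.*

*Proof.* (a) At a.e. time in $I$, the function $w^-$ vanishes in $B_{2r}$ outside the set $B_{2r}\setminus K_I^+$, which has measure $o(r^d)$. In particular $V(2r)=o(r^d)$. By (3.3) and (3.9) with $\rho=r$, $R=2r$,
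$$
E(r)\le o(r^2)\big(r^{-2}E(2r)+r^{d+2}\big).
$$
So $Y(r)=r^{-d-4}E(r)$ satisfies $Y(r)\le o(1)(Y(2r)+1)$. Iteration shows that $Y$ is bounded near $0$, and then the same inequality gives $Y(r)\to0$. Hence $G=o(r^{d+2})$, and (3.10) yields $\mu^-(Q_r)=o(r^d)$.

(b) Take $s=t$. At a.e. point $(x_0,t)$ of $\{w\ge0\}$ we have $V(r)=o(r^{d+2})$. Using (3.4) in place of (3.3), we get
$$
E(r)\le o(r^2)\big(r^{-2}E(2r)+r^{d+4}\big).
$$
As before, $E(r)=o(r^{d+6})$, and (3.10) gives $\mu^-(Q_r)=o(r^{d+2})$. The claim follows from Lebesgue's differentiation theorem for parabolic cylinders. $\square$

Fix $k_*>0$ such that $\beta$ has no jump in $(0,k_*]$.

**Lemma 3.5.** *Let $S=0$ and $k>0$. There is $\varepsilon_*>0$, independent of the cylinder $Q_r=Q_r(x_0,t)$, such that*
$$
|Q_r\cap\{w<k\}|\le\varepsilon_*|Q_r|\quad\Longrightarrow\quad w\ge k/2\ \text{ a.e. in }Q_{r/2}.
$$
*If $e\ge\nu$ a.e. in $Q_r$ and $k\le k_*$, then $\varepsilon_*$ can be taken independent of $k$.*

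*Proof.* Put $k_n=\frac k2(1+2^{-n})$, $r_n=\frac r2(1+2^{-n})$ and $X_n=r^{-d-2}|Q_{r_n}\cap\{w<k_n\}|$. Take
$$
\theta(w)=-(k_n-w)^+,\qquad \Theta(e)=\int_e^\infty(k_n-\alpha(\xi))^+d\xi .
$$
Let $M=1+k+\|w\|_\infty$ in general, and $M=k$ under the additional hypothesis. In both cases $|w|$ and $k_n-w$ are at most $M$ on $Q_r\cap\{w<k_n\}$, and in $Q_r$
$$
\tfrac{\bar b}2\big((k_n-w)^+\big)^2\le\Theta(e)\le CM^21_{\{w<k_n\}}.
$$
For a cutoff $\eta$ between $Q_{r_{n+1}}$ and $Q_{r_n}$, Lemma 3.1 gives $[\eta(k_n-w)^+]^2\le C4^nM^2r^dX_n$. By (3.4),
$$
X_{n+1}\le C16^n(M/k)^2X_n^{1+2/(d+2)}.
$$
Now apply (F3). $\square$

Let $(x_0,t_0)$ be a parabolic density point of $\{w\ge k\}$. Applying the lemma to $Q_r(x_0,t_0+r^2/8)$ with $r$ small shows that $(x_0,t_0)\in D^+$. Therefore, when $S=0$,
$$
\{\pm w>0\}=D^\pm\quad\text{up to null sets}. \tag{3.11}
$$

## 4. Proof of Main Results

### 4.1. Evolution of the latent heat

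*Proof of Theorem 2.1.* By Lemma 3.2 and (F4), for a.e. $x$ the function $\chi^x$ has bounded variation and $\chi^x(0+)=\chi_0(x)$. Take it right-continuous and put
$$
\sigma_x=D\chi^x-S(x,t)1_{\{w(x,t)=0\}}\,dt .
$$
Let $0<s_0<s<t<T$ be rational, and let $x_0$ be a density point of $K^+_{(s_0,t)}$. By (3.7) and Lemma 3.4(a),
$$
\int_{B_r(x_0)}\sigma_x((s,t))\,dx\ge-\mu^-(Q_r)=o(r^d).
$$
If $x_0$ is also a Lebesgue point of the integrand, then $\sigma_{x_0}((s,t))\ge0$. There are countably many triples $(s_0,s,t)$, and the argument applies to both signs. Hence, for a.e. $x$ and every open interval $I\subset(0,T)$,
$$
\pm w(x,\cdot)\ge0\text{ a.e. in }I\quad\Longrightarrow\quad\pm\sigma_x\ge0\text{ on }I. \tag{4.1}
$$

Fix such an $x$. Recall that $\chi>0$ implies $w\ge0$, and that $\chi<\nu$ implies $w\le0$. Let $t>0$ satisfy $0<\chi^x(t)<\nu$.

If $\chi^x(t-)>\chi^x(t)$, then $\chi^x>0$ near $t$, and (4.1) forbids this downward jump. If $\chi^x(t-)<\chi^x(t)$, then $\chi^x<\nu$ near $t$, and (4.1) forbids this upward jump. So $\chi^x$ is continuous at $t$.

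It follows that every jump ends at $0$ or $\nu$, and that the set $\{t\in(0,T):0<\chi^x(t)<\nu\}$ is open. On this set $w(x,\cdot)=0$ a.e., so (4.1) gives $\sigma_x=0$, that is, $D\chi^x=S\,dt$. On its complement $D\chi^x$ is purely atomic, by (F4). This proves (2.2).

The absolutely continuous part of $\partial_t\chi$ is therefore $S1_{\mathcal M}$. By (3.7) and Lemma 3.4(b) for both signs, it also equals $S$ a.e. on $\{w=0\}$. Hence $S=0$ a.e. on $\{w=0\}\setminus\mathcal M$. $\square$

### 4.2. Level sets in the absence of an effective source

In this subsection $S=0$. The following lemma takes the place of unique continuation.

**Lemma 4.1.** *Let $I=(s_0,t)$ with $t\le T$, and let $x_0\in\Omega$ be a density point of $K_I^+$. If $(x_0,s)\in D^+$ for some $s\in I$, then $w$ has positive essential infimum on $B_\rho(x_0)\times(s,t)$ for some $\rho>0$.*

*Proof.* For some $k>0$ and all small $r$, we have $(s-r^2,s+r^2)\subset I$ and
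$$
w\ge k\quad\text{a.e. in }B_r\times(s-r^2,s+r^2). \tag{4.2}
$$

*Step 1: the cold phase does not approach $x_0$.* For $\rho\le r$, let
$$
Z_\rho=B_\rho\setminus K^+_{(s,t)} .
$$
For a.e. $x\in Z_\rho$, the function $\chi^x$ falls from $\nu$ to $0$ within $(s,t)$. By (3.7) and (F4),
$$
\nu|Z_\rho|\le(\partial_t\chi)^-(Q_\rho)\le\mu^-(Q_\rho). \tag{4.3}
$$
In $Q_R$, the function $w^-$ vanishes a.e. outside $Z_R\times(s,t)$. In particular $V(R)\le T|Z_R|$. Combine (4.3) with (3.10), and (3.3) with (3.9). Since $\nu>0$, we obtain for $r/2\le\rho<R\le r$
$$
|Z_\rho|\le\frac{C\,(|Z_R|E(R))^{1/2}}{(R-\rho)^2},\qquad E(\rho)\le\frac{C\,|Z_R|^{2/d}E(R)}{(R-\rho)^2}.
$$
Put $r_n=\frac r2(1+2^{-n})$, $z_n=r^{-d}|Z_{r_n}|$ and $y_n=(r^{-d-4}E(r_n))^{1/2}$. Then, with $C$ independent of $r$,
$$
z_{n+1}\le C4^nz_n^{1/2}y_n,\qquad y_{n+1}\le C2^nz_n^{1/d}y_n .
$$
The sequence $X_n=z_n+y_n$ is nonincreasing. If $X_0\le1$, it satisfies
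$$
X_{n+1}\le C4^nX_n^{1+\min(1/2,\,1/d)}.
$$
By the density assumption and Lemma 3.4(a), $X_0\to0$ as $r\to0$. Fix $r$ so small that (F3) applies. Then $w\ge0$ a.e. in $Q_{r/2}$.

By (3.6), $\mu^-=0$ in $Q_{r/2}$, so $\partial_t\chi\ge0$ there. Together with (4.2), this gives $e\ge\nu$ a.e. in $Q_{r/2}$.

*Step 2: strict positivity.* Let $\eta(x)$ be a cutoff between $B_{r/4}$ and $B_{r/2}$. Use Lemma 3.1 with $\varphi=\eta^2$ between the times $s$ and $t'<t$, and with
$$
\theta(w)=-\Big(\frac1{w^++\varepsilon}-\frac1{k+\varepsilon}\Big)^+,\qquad \Theta(e)=\int_e^\infty|\theta(\alpha(\xi))|\,d\xi .
$$
By (4.2), $\Theta(e)=0$ in $B_r$ near time $s$. By (3.1), for a.e. $t'$,
$$
\int\eta^2\Theta(e(t'))+\lambda\iint_{\{w<k\}}\frac{\eta^2|F|^2}{(w+\varepsilon)^2}\le\iint_{\{w<k\}}\Big(\frac{2\eta|F||\nabla\eta|}{w+\varepsilon}+C\eta^2\Big).
$$
Young's inequality now bounds the first term independently of $\varepsilon$ and $t'$. On $\{w<k\}$ we have $\Theta(e)\ge\bar b\big(\log\frac{k+\varepsilon}{w+\varepsilon}-1\big)$. Letting $\varepsilon\to0$, we find
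$$
\operatorname*{ess\,sup}_{s<t'<t}\int_{B_{r/4}}\log^+\frac{k}{w(x,t')}\,dx<\infty .
$$
Thus the relative measure of $\{w<k'\}$ in $Q_{r/4}(x_0,t')$ tends to zero with $k'$, uniformly for $t'\in[s,t]$. These cylinders lie in the region where $e\ge\nu$. For small $k'$, the second part of Lemma 3.5 gives $w\ge k'/2$ a.e. in $B_{r/8}\times(s,t)$. $\square$

*Proof of Theorem 2.2.* We begin with (b). Almost every $x$ has the following properties:

- Theorem 2.1 and (4.1) hold at $x$.
- For a.e. $t$, we have $\pm w(x,t)>0$ if and only if $(x,t)\in D^\pm$. This follows from (3.11).
- The point $x$ is a density point of each set $K_I^\pm$ that contains it, where $I$ has rational endpoints.

For such $x$, Lemma 4.1 shows that
$$
x\in K^\pm_{(\tau_1,\tau_2)},\quad \tau_1<s<\tau_2,\quad (x,s)\in D^\pm\quad\Longrightarrow\quad\{x\}\times(s,\tau_2)\subset D^\pm. \tag{4.4}
$$

The function $\chi^x$ is constant on each component of the open set $\{0<\chi^x<\nu\}$. If such a component had a positive left endpoint, that endpoint would belong to the set by right continuity. So the set is empty or is an initial interval. Afterwards $\chi^x$ takes only the values $0$ and $\nu$. Since it has bounded variation, it is a step function. Denote its jump times by $t_1<\dots<t_l$, and put $t_{l+1}=T$.

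Let $1\le i\le l$, and suppose that $\chi^x=\nu$ on $(t_i,t_{i+1})$. Just before $t_i$ we have $\chi^x<\nu$, and hence $w(x,\cdot)\le0$. If $w(x,\cdot)$ vanished a.e. on some interval $(t_i,t_i+\varepsilon)$, then (4.1) would forbid the upward jump at $t_i$. So there are times $s\downarrow t_i$ with $(x,s)\in D^+$. By (4.4),
$$
\{x\}\times(t_i,t_{i+1})\subset D^+ .
$$
If $\chi^x=0$ on $(t_i,t_{i+1})$, the same holds with $D^-$. In particular $t_*(x)\le t_1$.

If $t_*(x)<t_1$, then $\chi^x$ equals $\nu$ or $0$ on $(0,t_1)$. Points of $D^+$, respectively $D^-$, on the segment accumulate at $t_*(x)$ from the right. By (4.4), $\{x\}\times(t_*(x),t_1)$ lies in that set.

Consequently the points of $\Gamma$ on $\{x\}\times(t_*(x),T)$ are exactly the jump times $t_i>t_*(x)$, and each of these jumps has size $\nu$. For $\Omega'\subset\Omega$ we get
$$
\nu\int_{\Omega'}N\,dx\le|\partial_t\chi|(\Omega'\times(0,T))\le(\mu^++\mu^-)(\Omega'\times(0,T)).
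$$
Lemma 3.2 gives local integrability. Adding the two inequalities (3.8) gives (2.3).

For (a), fix $t\in(0,T]$. On $\{t_*\ge t\}\times(0,t)$ we have $e=\chi=\chi_0$ a.e. Weak continuity gives
$$
e(\cdot,t)=e_0=\chi_0\in[0,\nu]\quad\text{a.e. on }\{t_*\ge t\}.
$$
Thus $v(\cdot,t)=\Phi=v^j$ a.e. on this set. Letting $t\downarrow0$ shows that $t_*=0$ a.e. on $\{\Phi\ne v^j\}$.

For a.e. $x$ with $t_*(x)<t$, part (b) provides a rational $s_0<t$ such that $\{x\}\times(s_0,t)$ lies in $D^+$ or in $D^-$. Since $t$ is fixed, a.e. such $x$ is a density point of the corresponding set $K^\pm_{(s_0,t)}$. By Lemma 4.1, $\pm w\ge k>0$ a.e. in some cylinder $B_\rho(x)\times(s,t)$.

This inequality confines $e$ to a closed half-line, so by weak continuity it persists at time $t$. Countably many of these balls cover almost all of $\{t_*<t\}$. Hence $w(\cdot,t)\ne0$ a.e. on that set. $\square$

*Proof of Corollary 2.5.* By Theorem 2.2, $\beta$ is single-valued and continuous at $v(x,t)$ for a.e. $(x,t)$. This gives (a), and with bounded convergence it gives (b). Statement (c) follows from Theorem 2.2(a) at $t=T$. $\square$

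### 4.3. Necessity of the condition $S_j=0$

*Proof of Theorem 2.3.* Theorem 2.2 shows that 1 implies 2. Since $\mathcal M\subset\{w=0\}$, 2 implies 3. As weak solutions exist, it remains to prove the last assertion of the theorem. In this proof the constants do not depend on the solutions.

Suppose that the assertion fails. Then for a sequence $\varepsilon\to0$ there are solutions $w$ and $\tilde w$ without mushy regions whose data satisfy (2.4) with $\varepsilon_0=\varepsilon$, for the upper and lower sign respectively.

Consider $w$. By Theorem 2.1, $\partial_t\chi$ is singular with respect to Lebesgue measure. Taking singular parts in (3.7), we get $(\partial_t\chi)^-\le\mu^-$. Put $z(t)=|\{x:\chi(x,t)=0\}|$. Since $\chi_0=\nu$,
$$
\nu z(t)\le\mu^-(\Omega\times(0,t))\quad\text{for a.e. }t .
$$
We also have $u_0^-=0$, $\gamma\ge0$ and $\{w<0\}\subset\{\chi=0\}$. Hence (3.8) gives
$$
\int_\Omega u^-(t)+\nu z(t)\le C\int_0^t\Big(\int_\Omega u^-+z\Big)dt' .
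$$
By Gronwall's inequality, $u^-=0$ and $z=0$. Therefore $w\ge0$ and $e=\nu+u^+$. Symmetrically, $\tilde w\le0$ and $\tilde e=-\tilde u^-$.

Subtract the two equations and integrate over $\Omega$. The source cancels, and we obtain
$$
\int_\Omega(u^++\tilde u^-)(t)\le C\varepsilon+C\int_0^t\!\!\int_\Omega(u^++\tilde u^-).
$$
So $u^+$ and $w$ tend to zero in $L_1(D)$ as $\varepsilon\to0$.

Lemma 3.1 with $\theta(w)=w$, the trace inequality and Gronwall's inequality bound $w$ in $W_2^{1,0}(D)$ uniformly in $\varepsilon$. Hence $w\rightharpoonup0$ in that space. For $\varphi\in C_c^\infty(D)$,
$$
\int_DS\varphi=\int_D\big[-u^+\varphi_t+(A\nabla w+bw)\cdot\nabla\varphi+cw\varphi\big]\longrightarrow0 .
$$
Thus $S=0$, a contradiction. $\square$

### 4.4. Logarithmic estimate for the phases

Again let $S=0$. Let $\mathcal T$ consist of $0$ and of those Lebesgue points of $t\mapsto e(\cdot,t)\in L_1(\Omega)$ at which $\chi(x,t)=\chi^x(t)$ for a.e. $x$. This set has full measure in $(0,T)$.

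We first show that a cold phase which stays thin can freeze very little.

**Lemma 4.2.** *Let $U\Subset\Omega$ be a cube of side $r\le1$. Let $s\in\mathcal T$, $s<t\le T$ and $0<P\le\rho\le r/8$. Suppose that, for a.e. $t'\in(s,t)$,*
$$
\|\phi\|_{L_2}\le P\|\nabla\phi\|_{L_2} \tag{4.5}
$$
*whenever $\phi\in W_2^1(U)$ vanishes on $\partial U$ and a.e. on $\{w(\cdot,t')\ge0\}$. Then for every integer $l\ge1$,*
$$
\int_U(\nu-e(t))^+\le\int_U(\nu-e(s))^++C\rho r^{d-1}+C_l\big(1+(P/\rho)^l\rho^{-2}\big)\int_s^t\!\!\int_Uw^- .
$$

*Proof.* We have $(\nu-e)^+=u^+-e+\nu$. Subtract the equation from the formula for $\mu^+$ in (3.6). Since $\mu^+\ge0$, for a cutoff $\eta(x)$ we obtain
$$
\int\eta(\nu-e(t))^+\le\int\eta(\nu-e(s))^++\int_s^t\!\!\int_{\{w<0\}}\big(|F||\nabla\eta|+C\eta w^-\big). \tag{4.6}
$$
This holds first for $t\in\mathcal T$, and then for all $t>s$ by weak lower semicontinuity.

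Take $\eta=0$ outside $U$ and within distance $\rho$ of $\partial U$. Take $\eta=1$ at points of $U$ beyond distance $2\rho$, with $|\nabla\eta|\le C/\rho$. Removing $\eta$ from the left side of (4.6) costs at most $C\rho r^{d-1}$.

Cover the support of $\nabla\eta$ by at most $C(r/\rho)^{d-1}$ balls $B_{\rho/8}(x_0)$ such that the balls $B_\rho(x_0)\subset U$ have bounded overlap. By (3.5), the times before $s+\rho^2$ contribute at most $C\rho^d$ per ball to the term $|F||\nabla\eta|$. Their total contribution is at most $C\rho r^{d-1}$.

Cover the remaining times by cylinders $Q_{\rho/8}(x_0,t')$ such that the cylinders $Q_\rho(x_0,t')\subset U\times(s,t)$ have bounded overlap. Fix one of them. Interpolate $L_2$ between $L_1$ and $L_{2(d+2)/d}$, and use (3.4), (3.9) and Young's inequality. For $\rho/2\le R'<R\le\rho$ this gives
$$
E(R')^{1/2}\le\tfrac12E(R)^{1/2}+C(R-R')^{-(d+2)/2}\int_{Q_\rho}w^- .
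$$
The usual absorption lemma [15, Lemma 6.1] removes the first term on the right:
$$
E(\rho/2)^{1/2}\le C\rho^{-(d+2)/2}\int_{Q_\rho}w^- .
$$
By (4.5) and (3.9), $E(R')\le CP^2(R-R')^{-2}E(R)$ for $\rho/4\le R'<R\le\rho/2$. Applying this in $l$ equal steps, we get
$$
E(\rho/4)\le C_l(P/\rho)^{2l}E(\rho/2).
$$
One more application of (3.9) gives
$$
\frac1\rho\int_{Q_{\rho/8}\cap\{w<0\}}|F|\le C\rho^{(d+2)/2-2}E(\rho/4)^{1/2}\le C_l(P/\rho)^l\rho^{-2}\int_{Q_\rho}w^- .
$$
Sum over the cylinders and insert the result in (4.6). $\square$

*Proof of Theorem 2.4.* The idea is that a nearly pure cube can become mixed only if some of its subcubes change phase almost completely. The heat spent on these changes adds up over the scales.

By Theorem 2.2, $p(\cdot,t)=\chi(\cdot,t)/\nu$ a.e. for every $t$. Fix a cube $U_0$ of side $r_0\le1$ whose concentric double is compactly contained in $\Omega$. For a subcube $U$, let $p_U(t)$ be the mean of $p(\cdot,t)$ over $U$, and put
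$$
\delta^+(U,t)=1-p_U(t),\qquad \delta^-(U,t)=p_U(t),\qquad \mathfrak m_n(t)=\sum_U|U|\min_\pm\delta^\pm(U,t).
$$
The sum runs over the dyadic subcubes of $U_0$ of generation $n$. By concavity, $\mathfrak m_n(t)$ is nonincreasing in $n$. The relative isoperimetric inequality gives $\mathfrak m_n(0)\le C2^{-n}$. We claim that
$$
\mathfrak m_{2n}(t)\le Cn^{-\kappa}. \tag{4.7}
$$
It suffices to treat $t>0$ and large $n$.

*Step 1: labelling the cubes.* Put $L=\lceil2\log_2n\rceil$ and $J=\lfloor n/L\rfloor$. For $0\le i\le J$, level $i$ consists of the cubes of generation $n+iL$. The children of a cube are its subcubes at the next level.

A cube $U$ of level $0$ receives the label $(\pm,0)$ if $\delta^\pm(U,0)\le n^{-2}$, and is discarded otherwise. If $U$ has the label $(\pm,s)$, we apply to each child $U'$ the first of the following rules that fits.

1. If $\delta^\pm(U',s)>1/n$, then $U'$ is *discarded*.
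2. If $\delta^\mp(U',s')\le n^{-2}$ for some $s'\in\mathcal T\cap(s,t)$, then $U'$ is *switched*, and receives the label $(\mp,s')$ for one such $s'$.
3. Otherwise $U'$ inherits the label $(\pm,s)$.

Discarded cubes are not subdivided. Every cube with label $(\pm,s)$ satisfies $\delta^\pm(U,s)\le1/n$.

For a switched cube, $|p_{U'}(s')-p_{U'}(s)|\ge\frac12$. The sets $U'\times(s,s']$ belonging to different switched cubes are disjoint, because the times in the labels increase along nested cubes. By Lemma 3.2,
$$
\sum_{\text{switched}}|U'|\le\frac2\nu\,|\partial_t\chi|(U_0\times(0,T))\le C. \tag{4.8}
$$

The cubes discarded at level $0$ have total measure at most $n^2\mathfrak m_n(0)$. Every other discarded cube was tested against a label $(\pm,s)$ created at an ancestor $W$, which is either switched or of level $0$. Since $\delta^\pm(W,s)\le n^{-2}$, Chebyshev's inequality shows that the cubes discarded against this label have total measure at most $|W|/n$. With (4.8), we get
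$$
\sum_{\text{discarded}}|U'|\le C/n. \tag{4.9}
$$

For a labelled cube $U$, let $Z_U$ be the union of its switched and discarded children. By (4.8) and (4.9), there is a level $i<J$ whose labelled cubes satisfy
$$
\sum_U|Z_U|\le\frac CJ\le\frac{C\log n}n . \tag{4.10}
$$
Fix this level, and let $r$ be the side of its cubes. Then $2^{-2n}r_0\le r\le2^{-n}$.

*Step 2: estimate for one cube.* Let $U$ have the label $(+,s)$; the other sign is symmetric. Put $z_U=|Z_U|/|U|$.

A child not contained in $Z_U$ has side at most $n^{-2}r$. At a.e. time in $(s,t)$, the set $\{w\ge0\}$ fills at least the fraction $n^{-2}$ of this child. Apply (3.2) on these children, and then (3.3) with $Z=Z_U$. This proves (4.5) with
$$
P=C_0r\big(n^{-1}+z_U^{1/d}\big),\qquad C_0=C_0(d)\ge1 .
$$
Fix $0<\varepsilon<1/d-\kappa$ and put $\rho=n^\varepsilon P$.

Suppose first that $\rho\le r/8$. Then $z_U\le\frac12$. So at a.e. time in $(s,t)$, the function $(\sqrt{w^-}-r)^+$ vanishes on at least the fraction $n^{-2}/2$ of $U$. By (3.2),
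$$
\int_s^t\!\!\int_Uw^-\le Cr^2n^2\mathcal E_U,\qquad \mathcal E_U=|U|+\int_0^T\!\!\int_U1_{\{|w|>r^2\}}\frac{|\nabla w|^2}{|w|}.
$$
We have $\nu(1-p)\le(\nu-e)^+\le C(1-p)$ and $\rho\ge r/n$. Lemma 4.2 therefore yields
$$
|U|\,\delta^+(U,t)\le Cn^\varepsilon\big(n^{-1}+z_U^{1/d}\big)|U|+C_l\big(r^2+n^{2-\varepsilon l}\big)n^2\mathcal E_U . \tag{4.11}
$$
If $\rho>r/8$, then (4.11) holds trivially, because $\delta^+\le1$.

*Step 3: summation.* Apply Lemma 3.1 with $\theta(w)=\operatorname{sign}(w)\log^+(|w|/r^2)$ and a spatial cutoff equal to $1$ on $U_0$. On the range of the solution, $|\theta|$ and $|\Theta|$ are at most $Cn$. By (3.1) and (3.5),
$$
\sum_U\mathcal E_U\le Cn .
$$
Choose $l\ge6/\varepsilon$. The last terms in (4.11) then sum to at most $C/n$. By Hölder's inequality and (4.10),
$$
\sum_U|U|z_U^{1/d}\le C\Big(\frac{\log n}n\Big)^{1/d}.
$$
Adding the discarded cubes by (4.9), we obtain
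$$
\mathfrak m_{2n}(t)\le\mathfrak m_{n+iL}(t)\le Cn^\varepsilon\Big(\frac{\log n}n\Big)^{1/d}\le Cn^{-\kappa}.
$$
This proves (4.7).

By (4.7), $p(\cdot,t)$ is within $Cn^{-\kappa}$ in $L_1(U_0)$ of a function that is constant on the cubes of generation $2n$. Let $|y|\le2^{-3n}r_0$. Then $x$ and $x+y$ lie in the same such cube for all $x\in U_0$ outside a set of measure $C2^{-n}$. Hence
$$
\int_{U_0}|p(x+y,t)-p(x,t)|\,dx\le Cn^{-\kappa}.
$$
Take the largest admissible $n$ and cover $\Omega'$ by finitely many cubes $U_0$. This gives (2.5) for small $|y|$. For the remaining $y$ it follows by enlarging $C$. $\square$
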